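# A Simple Convergence Proof for the Community Formation Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the convergence theorem of Chen, Liu, Sun and Wang for the community formation game with personalized modularity gains and linear losses. Suppose that the graph has $n$ nodes and $m\ge1$ edges, and that the loss factor $c>0$ makes $4cm^2$ an integer. We show that any sequence of improving moves starting from singleton communities has length at most $2m^2+n$. This is $O(m^2)$ when no node is isolated, and a term of order $n$ is unavoidable in general. The proof consists of one identity and two telescoping sums. For join, leave and switch moves from the same start, we also obtain the bound $4m^2+n$ with no integrality assumption, whenever each agent's loss is a nondecreasing function of her number of communities.

## 1 Introduction

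People in a social network usually belong to several groups at once, and they choose these groups for their own benefit. Chen, Liu, Sun and Wang [6] turned this observation into a method for detecting overlapping communities. In their *community formation game*, each node picks a set of communities, earns a personalized form of Newman's modularity [10], and pays a fee $c$ per membership. Their algorithm starts from singleton communities and lets nodes join, leave or switch until none can improve.

The main guarantee for this method is that it stops after $O(m^2)$ steps whenever $4cm^2$ is an integer [6, Theorem 3]. The original proof has four stages. It introduces locally linear families of functions, shows that they yield potential games, asserts that the gains and losses are such families, and estimates the range and granularity of the resulting potential. As printed, the last two stages need repair. The gain has a diagonal term that breaks local linearity, and an agent with no community has a negative loss.

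In this paper, we replace that chain by a direct count. We set aside the moves in which an agent gives up all her communities for good, of which there is at most one per agent. Over the remaining moves, no agent saves on fees in total, and each edge supplies at most $2m$ units of improvement. Every move uses at least one unit, so there are at most $2m^2$ remaining moves.

The resulting bound $2m^2+n$ holds for every $c$ allowed in [6], with empty strategies permitted, and for arbitrary improving moves from the singleton start. It gives the $O(m^2)$ theorem on graphs without isolated nodes. Some such convention is necessary, because each isolated node makes exactly one move. The identity behind the count also gives the existence of Nash equilibria [6, Theorem 2]. One further observation removes the integrality assumption for local moves, at the price of a factor of two.

### 1.1 Related work

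The closest work is [6], from which we take the model, the algorithm and the scaling by $4m^2$. Local equilibria come from Alós-Ferrer and Ania [1]. Alvari et al. [2] reproduce the local linearity argument for dynamic networks, using a gain without the diagonal term.

It is well known that symmetric pairwise payoffs give a potential game in the sense of Monderer and Shapley [9]. Bogomolnaia and Jackson [4] used this idea for hedonic games, and Cai and Daskalakis [5] used it for polymatrix coordination games. Rahn and Schäfer [11] allow individual terms as well, and our identity (1) is an instance of their potential. Potentials have also been applied to network partitioning [3] and to overlapping coalitions [7]. Felipe et al. [8] prove pseudo-polynomial convergence for disjoint communities in the Constant Potts Model.

Thus neither the pairwise decomposition nor the counting of integer improvements is new. What we add is to stop each sum just before a permanent exit, which makes the bound independent of $c$, and to match leaves with joins, which handles real fees. Our proofs use no outside result.

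Section 2 defines the game and derives the identity. Section 3 proves convergence. Section 4 uses two small examples to compare our argument with the original, and Section 5 concludes.

## 2 A pairwise view of community detection

### 2.1 Community formation game

Let $G$ be a simple undirected graph on $[n]=\{1,\dots,n\}$ with $m\ge1$ edges, adjacency matrix $A$ and degrees $d_i$. Its nodes are the agents.

**Strategies and equilibria.** Agent $i$ chooses a possibly empty set $L_i\subseteq[k]$ of community labels, where $k\ge n$. A *move* changes one agent's set, and it is *improving* if it strictly increases her utility. A profile with no improving move is a (pure) *Nash equilibrium*. We write $\Delta X$ for the change of a quantity $X$ in a move.

**Gain and loss functions.** Let $\hat\delta(i,j)$ be $1$ if $L_i\cap L_j\neq\emptyset$, and $0$ otherwise.

**Definition 1 (Utility [6]).** *The utility of agent $i$ is $u_i=Q_i-\ell_i$, where the personalized modularity $Q_i$ and the linear loss $\ell_i$ with factor $c>0$ are*
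$$Q_i=\frac1{2m}\sum_{j\in[n]}\Big(A_{ij}\hat\delta(i,j)-\frac{d_id_j}{2m}|L_i\cap L_j|\Big),\qquad \ell_i=c\,(|L_i|-1).$$

**Pair payoffs and existence of equilibria.** For $i\ne j$, define the integer
$$w_{ij}=w_{ji}=2mA_{ij}\hat\delta(i,j)-d_id_j|L_i\cap L_j|.$$
It is at most $2mA_{ij}$, and it vanishes when $L_i\cap L_j=\emptyset$. Put $W=\sum_{i<j}w_{ij}$ and $b_i=d_i^2+4cm^2>0$.

Separating the term $j=i$ in Definition 1 gives $4m^2Q_i=\sum_{j\ne i}w_{ij}-d_i^2|L_i|$. A move of agent $i$ affects only the pairs containing $i$, so it satisfies
$$4m^2\,\Delta u_i=\Delta W-b_i\,\Delta|L_i|. \tag{1}$$

**Theorem 1.** *For every $c>0$, the game of Definition 1 has a Nash equilibrium.*

*Proof.* Among the finitely many profiles, take one that maximizes $W-\sum_ib_i|L_i|$. By (1), it admits no improving move. □

## 3 Local equilibrium and a simple count

A move is *local* if it adds one label (*join*), removes one label (*leave*), or replaces one label by another (*switch*). A *local equilibrium* is a profile with no improving local move.

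The algorithm LocalEquilibrium of [6] starts from the singleton profile $L_i=\{i\}$. Until it reaches a local equilibrium, it picks a random agent, who makes her best local move if that move is improving. As in the analysis in [6], a *step* means an improving move. Picks that change nothing are not counted.

**Definition 2 (Runs and exits).** *A* run *is a finite sequence of improving moves starting from the singleton profile. A move of agent $i$ is an* exit *if it makes $L_i$ empty and is her last move in the run. All other moves are* ordinary.

Each agent has at most one exit. We can now prove the main theorem.

**Theorem 2.** *In the game of Definition 1, suppose that $4cm^2$ is an integer. Then every run has at most $2m^2$ ordinary moves, and hence at most $2m^2+n$ moves. In particular, if $G$ has no isolated node,* LocalEquilibrium *reaches a local equilibrium within $2m^2+2m$ steps.*

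*Proof.* Fix a run, and let $\sum'$ denote summation over its ordinary moves.

(a) *For each agent $i$, we have $\sum'\Delta|L_i|\ge0$.* Her ordinary moves are all her moves before her exit, or all her moves if she has no exit. They take $L_i$ from a singleton to a nonempty set.

(b) *For each pair $i\neq j$, we have $\sum'\Delta w_{ij}\le2mA_{ij}$.* Consider the moment just before the first exit by $i$ or $j$, or the end of the run if neither exits. The payoff $w_{ij}$ starts at $0$, and until that moment only ordinary moves change it. After such an exit it stays at $0$. The sum therefore equals the value of $w_{ij}$ at that moment.

Since $b_i$ is an integer, the right side of (1) is at least $1$ for every improving move. Summing, the number of ordinary moves is at most
$$\sum_{i<j}{\sum}'\Delta w_{ij}-\sum_ib_i{\sum}'\Delta|L_i|\ \le\ \sum_{i<j}2mA_{ij}\ =\ 2m^2.$$
Finally, $n\le2m$ if no node is isolated. □

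If empty strategies are forbidden, there are no exits, and the bound is $2m^2$ on every graph.

Part (b) makes no reference to the losses. This lets us go beyond the theorem of [6] and allow real fees that depend on the agent and on her number of memberships.

**Theorem 3.** *Let $u_i=Q_i-\lambda_i(|L_i|)$, where each $\lambda_i:\{0,\dots,k\}\to\mathbb R$ is nondecreasing. Then every run of local moves has length at most $4m^2+n$. In particular, this holds for the linear loss with any real $c>0$.*

*Proof.* Put $p_i(r)=d_i^2+4m^2(\lambda_i(r+1)-\lambda_i(r))\ge0$. By the computation that gave (1), an improving move of agent $i$ satisfies

- $\Delta W>0$ if it is a switch;
- $\Delta W>p_i(r)$ if it is a join from $r$ to $r+1$ labels;
- $\Delta W>-p_i(r)$ if it is a leave from $r+1$ to $r$ labels.

During her ordinary moves, $|L_i|$ changes by at most one at a time and, by (a), ends no lower than it began. So for each $r$, it goes from $r$ to $r+1$ at least as often as it goes back. We may therefore match each ordinary leave with a distinct join of the same agent between the same two sizes.

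This divides the ordinary moves into matched pairs, single joins and single switches. In each group, the total of $\Delta W$ is a positive integer. By (b), these totals add up to at most $2m^2$. Hence there are at most $2m^2$ groups and at most $4m^2$ ordinary moves, besides at most $n$ exits. □

## 4 Examples

The following examples explain the form of our statement and proof. They are not used in Section 3.

### 4.1 Isolated nodes

Under Definition 1, an isolated agent has utility $c(1-|L_i|)$. In LocalEquilibrium she leaves her singleton community and never moves again. A graph with one edge and $n-2$ isolated nodes therefore requires at least $n-2$ steps, so no bound in $m$ alone holds for all graphs.

These forced moves are the only exception to the $O(m^2)$ bound. Under the hypothesis of Theorem 2, the non-isolated agents of any graph make at most $2m^2$ ordinary moves and $2m$ exits.

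### 4.2 A single edge

In [6], a family $(f_i)$ is called *locally linear* with factor $\rho$ if $\Delta f_i=\rho\,\Delta\sum_jf_j$ for every move of every agent $i$. If the gains and losses have factors $\rho_g$ and $\rho_\ell$, subtracting the two identities gives $\Delta u_i=\Delta(\rho_gg-\rho_\ell\ell)$, where $g$ and $\ell$ are the total gain and loss. This is the potential criterion of [6, Theorem 1].

The convergence proof in [6] applies the criterion with $\rho_g=1/2$ and $\rho_\ell=1$. It then uses that $\Phi=\ell-g/2$ starts at $0$, stays at least $-1/2$, and is an integer multiple of $1/(4m^2)$. On a single edge with $c=1$, the values are as follows.

| $(L_1,L_2)$ | $Q_1$ | $Q_2$ | $\Phi$ |
|---|---|---|---|
| $(\{1\},\{2\})$ | $-1/4$ | $-1/4$ | $1/4$ |
| $(\{2\},\{2\})$ | $0$ | $0$ | $0$ |
| $(\emptyset,\{2\})$ | $0$ | $-1/4$ | $-7/8$ |
| $(\emptyset,\emptyset)$ | $0$ | $0$ | $-2$ |

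The move from the first row to the second forces $\rho_g=1/2$, while the move from the first row to the third forces $\rho_g=1$. So the gains are not locally linear. Moreover, the first, third and fourth rows form an execution of LocalEquilibrium on which all three properties of $\Phi$ fail.

Local linearity is easily restored by transferring the term $j=i$ from the gain to the loss. The lower bound needs more, because the total loss can reach $-cn$. Estimating the range of the repaired potential gives only $O(m^2(1+cn))$ steps. This suffices for the choice $c=1/m$ in the experiments of [6] when no node is isolated, but it is not uniform in $c$. Setting the exits aside removes the dependence on $c$ without any estimate of that range.

## 5 Conclusion

We have derived the convergence theorem for the community formation game by summing one identity over the ordinary moves of a run. The argument needs neither local linearity nor a bound on the range of a potential, and it handles empty strategies directly. For local moves, it extends to all losses that are nondecreasing in the number of memberships. It does not use the fact that LocalEquilibrium chooses a *best* local move, and we leave open whether that choice yields a subquadratic bound on graphs without isolated nodes.
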